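# Counting the Quantum Queries Needed for Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Servedio [18] used pseudorandom functions which are invariant under an XOR mask to separate learning from quantum membership queries from learning from classical ones. We ask how many of a learner's queries have to be quantum when polynomially many classical queries are also available.

We show that every additional quantum query can be decisive. If a quantum-secure one-way function exists, then for every polynomial $q$ there is a concept class which is exactly learnable with $q+1$ quantum queries but is not even weakly predictable with $q$. For $q\le n^{1-\epsilon}$, the concepts can be made indistinguishable from random functions under $q$ quantum queries. Our method also determines the exchange rate between the two kinds of query in Simon's problem. With $q$ quantum and $T$ classical queries, the best probability of finding the mask is $\Theta(\min\{1,(T+1)^22^{q-n}\})$.

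## 1 Introduction

A quantum membership query asks for the values of an unknown function on a superposition of inputs. Such queries can make an intractable learning problem easy. They are also a demanding resource, since the device holding the function must evaluate it coherently. A learner, or an attacker, might well have a few of them together with a large supply of ordinary queries.

The known separations say little about this situation. The learner of [18] makes on the order of $n^3$ quantum queries to find a password, and then reads off the target concept with classical queries. The accompanying hardness result concerns learners with no quantum queries at all. It is natural to ask what happens in between. Can the last quantum query, at least, always be traded for polynomially many classical ones? If it cannot, must a learner which is one query short at least be able to notice that the target has some structure? We show that both answers are negative.

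### 1.1 Previous Work

The separation of [18], which also appears in [19], rests on Simon's algorithm [20]. Zhandry [21] and Aaronson and Chen [1] gave related separations from one-way functions. A single quantum query can already do the work of exponentially many classical ones. De Beaudrap, Cleve and Watrous [3] showed this using a line hidden in a plane over a large field, and Girish and Servedio [8] showed it for extremal Forrelation, including for efficiently computable oracles. All of these lower bounds are against classical queries only.

For quantum queries alone, polynomial interpolation has a sharp threshold [6], but about twice as many classical queries solve that problem too. For Simon's problem, Koiran, Nesme and Portier [14] proved a lower bound of about $n/8$, and later treated other abelian groups up to constant factors [15]. For algorithms restricted to coset states, Bacon, Childs and van Dam [2] found a sharp threshold in the dihedral hidden subgroup problem.

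Rosmanis [17] and Hamoudi, Liu and Sinha [11] obtained tight trade-offs between quantum and classical queries for search and collision finding, where the quantum speedup is polynomial. Hierarchies are also known for the *depth* of hybrid computations [5, 12] and of classical learners [7]. These count rounds, each of which may contain many queries.

### 1.2 Our Results

Our main result is the following theorem. All algorithms in it are polynomial-time quantum algorithms which may interleave polynomially many classical queries with their quantum queries.

**Theorem 1.** *Suppose that some one-way function is secure against quantum algorithms. Let $q=q(n)\ge0$ be a polynomially bounded integer computable in time $\mathrm{poly}(n)$. There are a concept class $C=\bigcup C_n$ and a distribution on each $C_n$ such that:*

*(i) $C$ is exactly learnable with $q+1$ quantum queries, made in parallel.*

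*(ii) If an algorithm makes at most $q$ quantum queries to a random $c\in C_n$ and outputs a circuit $h$, then $h(x)=c(x)$ for a uniform $x$ with probability at most $1/2+\mathrm{negl}(n)$.*

*If $q\le n^{1-\epsilon}$ for a constant $\epsilon>0$, we may also require:*

*(iii) No algorithm with at most $q$ quantum queries distinguishes a random $c\in C_n$ from a uniformly random function with non-negligible advantage.*

For (iii) we use functions whose XOR masks form a line over a large field. We prove that Simon's algorithm is then optimal to the last query, even for detecting the line and even with classical help. A finer version of the argument applies to a single mask.

**Theorem 2.** *Let $s\neq0^n$ be uniform, and let $f:\{0,1\}^n\to\{0,1\}^\ell$ be uniform among the functions which are two-to-one with XOR mask $s$. For $\ell\ge2n$, the optimal probability of finding $s$ with $q$ quantum and $T$ classical queries is*
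$$\Theta\big(\min\{1,\ (T+1)^2\,2^{\,q-n}\}\big).$$
*For every $\ell\ge n$, the bounded-error quantum query complexity of Simon's problem, in its search or its decision form, is $n\pm O(1)$.*

Thus each quantum query is worth a factor of $\sqrt2$ in classical queries, over the whole range from $q=0$ to $q=n$.

We borrow the password mechanism of [18], but not its pseudorandom functions, in which the seed serves as the mask. As Section 6 explains, that construction is insecure for some choices of the underlying generator.

## 2 Preliminaries

A concept class is a family $C=\bigcup C_n$, where $C_n$ consists of functions $\{0,1\}^n\to\{0,1\}$. An algorithm *exactly learns* $C$ if, for every $c\in C$, it outputs a circuit equivalent to $c$ with probability at least $9/10$. We write $\preceq$ for the positive semidefinite order.

Let $F:X\to\{0,1\}^\ell$ be an oracle. A basis state $w$ of an algorithm's memory includes a point $x\in X$ and a string $u\in\{0,1\}^\ell$. A *quantum query* multiplies $|w\rangle$ by $(-1)^{u\cdot F(x)}$; this is the usual XOR query up to Hadamard gates. A *classical query* appends $(x,F(x))$ to a transcript register $\tau$, and so measures $x$. Between queries the algorithm applies unitaries to its memory, controlled by $\tau$.

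A *$(q,T)$-algorithm* makes at most $q$ quantum and $T$ classical queries in every run, in an order which may depend on measurement outcomes. Put $t=T+1$. We defer all measurements and use a fixed schedule of phases $j=0,\dots,q$. Each phase has $t$ classical queries, and consecutive phases are separated by one quantum query. Unused classical slots query one fixed point, and unused quantum slots have $u=0$. A transcript therefore contains at most $t$ distinct points.

We use three known results.

**Fact 1** [4]. *Suppose that $F$ and $F'$ differ only on a set $S$. The output distributions of an $L$-query algorithm on $F$ and on $F'$ have variation distance at most $2L\sqrt p$, where $p$ is the probability that measuring a uniformly chosen query in the run on $F$ gives a point of $S$.*

**Fact 2** [10, 13, 21]. *If a quantum-secure one-way function exists, then there is an efficiently computable family $f_\kappa:\{0,1\}^n\to\{0,1\}$, $\kappa\in\{0,1\}^n$, which is pseudorandom against polynomial-time algorithms making quantum queries.*

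**Fact 3** [22]. *With $q$ quantum queries, a random permutation of $\{0,1\}^\ell$ can be distinguished from a random function on $\{0,1\}^\ell$ with advantage only $O(q^3/2^\ell)$.*

## 3 Simon's Algorithm over a Finite Field

Let $\mathbb F$ be a field of order $Q=2^\lambda$, let $d\geq 2$, and let $X=\mathbb F^d\times Z$. The finite set $Z$ serves only to absorb leftover input bits. A *line* is a one-dimensional subspace $s\subset\mathbb F^d$, and there are at least $Q^{d-1}$ lines. Each line partitions $X$ into *classes* $(v+s)\times\{z\}$ of size $Q$. Two distinct points share a class for at most one $s$.

Let $\mathcal F$ be the uniform distribution on functions $X\to\{0,1\}^\ell$, and let $\mathcal F_s$ be the uniform distribution on those which are constant on the classes of $s$. Each run of Simon's procedure gives one $\mathbb F$-linear equation for $s$, so we expect $d-1$ runs to find it. The next theorem shows that for large $Q$, one query fewer is of no use.

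**Theorem 3.** *Let $s$ be a uniform line and let $\varepsilon=a\,t^2Q^{q+1-d}$, where $a=(q+1)^2$. Every $(q,T)$-algorithm*

*(i) outputs $s$, given an oracle from $\mathcal F_s$, with probability $O(\varepsilon)$, and*

*(ii) distinguishes $\mathcal F_s$ from $\mathcal F$ with advantage $O(\sqrt\varepsilon)$.*

*If $\mathbb F=\mathbb F_2$ and $X=\mathbb F_2^n$, then $a$ may be replaced by an absolute constant.*

The idea is to run the algorithm on a uniformly random oracle, which gives a state independent of $s$. We then recover the run on $\mathcal F_s$ by merging the points of each class. Merging can multiply a squared norm by $Q$ for each quantum query, but classical queries contribute no such factor. The recovery goes wrong only where two recorded points share a class, and this happens for few lines.

### 3.1 Recording Queries

We regard the algorithm's state as a vector-valued function $\psi(F)$, with $\|\psi\|^2=\mathbf E_{F\sim\mathcal F}\|\psi(F)\|^2$. Its $\tau$-component vanishes unless $F$ agrees with $\tau$. Call the points appearing in $\tau$ *pinned*, and let $r$ be their number. The space of such functions has the orthonormal basis
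$$|w,\tau,D\rangle:\quad F\ \mapsto\ 2^{\ell r/2}\,\mathbf 1[F\text{ agrees with }\tau]\,(-1)^{\sum_zD(z)\cdot F(z)}\,|w,\tau\rangle ,$$
where $D$ gives a *label* in $\{0,1\}^\ell$ to each unpinned point. This is the compressed oracle of [23], in the hybrid form of [11].

A point is *occupied* if it has a nonzero label, and *marked* if it is pinned or occupied. The *degree* is the number of occupied points. A query at a pinned point leaves $D$ unchanged. At an unpinned $x$, a quantum query adds $u$ to $D(x)$, and a classical query pins $x$. Neither affects any other label. Hence after $j$ quantum queries the degree is at most $j$.

Let $\mathrm{Res}_s$ restrict $\psi$ to the support of $\mathcal F_s$, with the norm now taken under $\mathcal F_s$. Each step of the algorithm is an isometry for each fixed $F$. It is therefore an isometry in both norms, and it commutes with $\mathrm{Res}_s$. We use three projections, each diagonal in our basis:

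- $G_s$: no class contains two marked points.
- $P_s$: the class of the current query point $x$ contains a pinned point other than $x$.
- $O_s$: the class of $x$ contains an occupied point other than $x$.

The merging map is $J_s=\mathrm{Res}_sG_s$. Since $P_s$ depends only on $(w,\tau)$, it also acts on restricted states, and it commutes with $J_s$.

Let $\Gamma_s$ be the following operator, block diagonal in $(w,\tau)$. Its $(D,D')$ entry is the number of bijections from the occupied points of $D$ to those of $D'$ which preserve classes and labels.

**Lemma 1.** *$\Gamma_s$ commutes with $G_s$, and $J_s^*J_s=G_s\Gamma_s$. In degree $k$ we have $0\preceq\Gamma_s\preceq Q^kI$, and if $k\le d$ then $\mathbf E_s\Gamma_s\succeq(1-Q^{k-d})I$.*

*Proof.* The operator $\Gamma_s$ preserves the number of occupied points in each class, so it commutes with $G_s$. Under $\mathcal F_s$ the values on different classes are independent and uniform. Basis vectors in the range of $G_s$ therefore restrict to unit vectors. Two such restrictions are equal if they have the same $(w,\tau)$ and the same label in each class, and are orthogonal otherwise. This gives the identity.

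Now fix $(w,\tau)$. Map each $D$ of degree $k$ to the normalized symmetrization of $\bigotimes_{z\text{ occupied}}|z,D(z)\rangle$. This defines an isometry $\iota$, and $\Gamma_s=\iota^*(Y_s\otimes I)^{\otimes k}\iota$, where $Y_s$ is the 0/1 matrix of the relation "same class".

The characters $v\mapsto(-1)^{\mathrm{Tr}\langle y,v\rangle}$ of $\mathbb F^d$ diagonalize all the $Y_s$ simultaneously, with eigenvalues $Q\cdot\mathbf 1[y\perp s]$. This proves the first bound. The eigenvalues of $\mathbf E_sY_s^{\otimes k}$ are
$$Q^k\Pr_s[y_1,\dots,y_k\perp s]\ \ge\ Q^k\,\frac{Q^{d-k}-1}{Q^d-1}\ \ge\ 1-Q^{k-d},$$
which proves the second. □

In particular, if $\phi$ has degree at most $j$ then
$$\|J_s\phi\|^2\le\langle\phi,\Gamma_s\phi\rangle\le Q^j\|\phi\|^2.\tag{1}$$

**Lemma 2.** *With $a\geq 1$ as in Theorem 3, every state $\psi$ of the algorithm after $j$ quantum queries satisfies*
$$\sum_s\langle O_s\psi,\Gamma_sO_s\psi\rangle\le aQ^j,\qquad\sum_s\langle\psi,\Gamma_s(I-G_s)\psi\rangle\le a\,t^2Q^j.$$

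*Proof.* Two distinct points share a class for at most one line. On the basis vectors which occur, we thus have $\sum_sO_s\preceq qI$ and $\sum_s(I-G_s)\preceq(q+t)^2I$. Together with (1), this gives both bounds for $a=(q+1)^2$. The absolute constant for $\mathbb F_2^n$ is obtained in Appendix A. It is not needed for Theorem 1. □

### 3.2 Proof of Theorem 3

We may assume $\varepsilon<1$, so that $q<d$. Let $V_1,\dots,V_L$ be the queries, and let $U_i$ be the unitary which follows $V_i$. Let $\psi_i$ be the state just before query $i$, so that $\psi_{i+1}=U_iV_i\psi_i$.

Fix $s$. Put $K_i=P_s$ if query $i$ is classical, and $K_i=0$ otherwise. We stop the run on $\mathcal F_s$ at its first collision between classical queries, by setting
$$\xi_1=\mathrm{Res}_s\psi_1,\qquad \xi_{i+1}=U_iV_i(I-K_i)\xi_i.$$
Then $\xi_{L+1}$ is the part of the true final state whose transcript has no two distinct points in one class. The remaining part has squared norm $\sum_i\|K_i\xi_i\|^2$. We compare the tuples
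$$\Xi_s=(K_1\xi_1,\dots,K_L\xi_L,\ \xi_{L+1}),\qquad\Phi_s=(K_1J_s\psi_1,\dots,K_LJ_s\psi_L,\ J_s\psi_{L+1}).$$

**Lemma 3.** $\mathbf E_s\|\Xi_s-\Phi_s\|^2=O(\varepsilon)$.

*Proof.* Let $e_i=\xi_i-J_s\psi_i$. Then $e_1=0$ and
$$e_{i+1}=U_iV_i(I-K_i)e_i+U_i\zeta_i,\qquad\text{where }\ \zeta_i=\big(V_i(I-K_i)J_s-J_sV_i\big)\psi_i.$$
The map $e\mapsto(K_ie,\ U_iV_i(I-K_i)e)$ is an isometry, so $\|\Xi_s-\Phi_s\|\le\sum_i\|\zeta_i\|$.

On the range of $(I-P_s)(I-O_s)$, the class of $x$ has no other marked point. There $G_s$ is insensitive to the status of $x$ and commutes with $V_i$. This part of $\psi_i$ contributes nothing to $\zeta_i$.

Suppose query $i$ is classical and lies in phase $j$. If the class of $x$ has another marked point, then $J_sV_i$ gives zero, since $x$ is pinned afterwards. Hence $\zeta_i=V_i(I-P_s)J_sO_s\psi_i$. By (1) and Lemma 2, $\sum_s\|\zeta_i\|^2\le aQ^j$.

Suppose query $i$ is the $j$-th quantum query. It commutes with $B_s=P_s+(I-P_s)O_s$, so
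$$\|\zeta_i\|\le\|J_sB_s\psi_i\|+\|J_sB_sV_i\psi_i\|.$$
For $\phi\in\{\psi_i,V_i\psi_i\}$ we have $\|J_sB_s\phi\|^2\le\|J_sP_s\phi\|^2+\|J_sO_s\phi\|^2$. Since $\sum_sP_s\preceq tI$, the sum of this over $s$ is at most $(t+a)Q^j$.

Minkowski's inequality now gives
$$\Big(\sum_s\|\Xi_s-\Phi_s\|^2\Big)^{1/2}\le\sum_{j=0}^q\big(t\sqrt a+2\sqrt{t+a}\big)Q^{j/2}=O\big(t\sqrt{aQ^q}\big).$$
We square and divide by the number of lines. □

**Proof of (i).** Let $\Pi_o$ project onto output $o$. The probability of outputting $s$ is at most $\sum_i\|K_i\xi_i\|^2+\|\Pi_s\xi_{L+1}\|^2$, which is the squared norm of a projection of $\Xi_s$. By (1), the same projection of $\Phi_s$ satisfies
$$\sum_s\Big(\sum_i\|J_sK_i\psi_i\|^2+\|J_s\Pi_s\psi_{L+1}\|^2\Big)\le\sum_{j=0}^qt^2Q^j+Q^q\le3t^2Q^q.$$
Lemma 3 and the triangle inequality complete the proof. □

**Proof of (ii).** For $b\in\{0,1\}$, put $\phi=\Pi_b\psi_{L+1}$. The probability of output $b$ under $\mathcal F$ is $p_b=\|\phi\|^2$. The projection $\Pi_b$ commutes with the positive operator $\Gamma_s(I-G_s)$, so Lemmas 1 and 2 give
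$$\mathbf E_s\|J_s\phi\|^2=\mathbf E_s\langle\phi,\Gamma_s\phi\rangle-\mathbf E_s\langle\phi,\Gamma_s(I-G_s)\phi\rangle\ge p_b-2\varepsilon.$$
The probability of output $b$ under $\mathcal F_s$ is at least $\mathbf E_s\|\Pi_b\xi_{L+1}\|^2$. By Lemma 3 this is at least $p_b-O(\sqrt\varepsilon)$. The bound holds for both values of $b$, which proves (ii). □

### 3.3 Proof of Theorem 2

We apply Theorem 3 over $\mathbb F_2^n$. For $\ell\ge2n$, a function from $\mathcal F_s$ is two-to-one with probability at least $7/8$, and this probability does not depend on $s$. Conditioning on this event gives the upper bound on the success probability.

For the matching algorithm we may assume $q\le n-1$. Run Simon's procedure $q$ times. The results are uniform in $s^\perp$, so they are linearly independent with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. In that case they confine $s$ to a known subspace $H$ of dimension $n-q$.

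If $T<4$, guess a nonzero element of $H$. Otherwise let $r=\lfloor\log_2T\rfloor-1$, and choose a random subspace $H'\subseteq H$ of dimension $\min\{n-q,2r\}$. It contains $s$ with probability $\Omega(\min\{1,T^22^{q-n}\})$. As in [16], write $H'=H_1\oplus H_2$ with both dimensions at most $r$, and query all of $H_1\cup H_2$. If $s\in H'$, this exposes a collision and hence $s$.

Finally let $\ell\ge n$, $T=0$ and $q\le n$. By Fact 3, replacing a random function on the classes (or on the points) by a random injection changes all probabilities by $O(n^3/2^n)$. Theorem 3 therefore gives the lower bound $n-O(1)$, both for finding $s$ and for distinguishing two-to-one functions from injective ones. Simon's algorithm uses $n+O(1)$ queries. □

## 4 Many Independent Masks

A single hidden line can only give a threshold smaller than the input length. To reach an arbitrary polynomial we use $q+1$ independent copies of the one-query problem of [3].

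**Lemma 4.** *Let $s_1,\dots,s_{q+1}\in\mathbb F$ and $R_1,\dots,R_{q+1}:\mathbb F\to\{0,1\}$ be independent and uniform, and let $F(i,x_0,x_1)=R_i(x_1+s_ix_0)$. If $t^2\le Q/2$, then a $(q,T)$-algorithm outputs $s_1+\dots+s_{q+1}$ with probability $O((q+1)^2t^3/Q)$.*

*Proof.* The idea is that a quantum query can use up only one block $i$, while a classical query almost never uses up any.

Let $\omega_i=(s_i,R_i)$. When two distinct pinned points of block $i$ have the same value of $x_1+s_ix_0$, we also write $s_i$ into the transcript and call the block *open*. The algorithm ignores this addition, so its output distribution is unchanged. Given $\tau$, the $\omega_i$ are independent. If block $i$ is not open, then $s_i$ is uniform over the values which cause no collision, and there are at least $Q/2$ of these.

View the state as a function of $(\omega_1,\dots,\omega_{q+1})$. Its $(w,\tau)$-component lies in $\bigotimes_iL^2(\omega_i\mid\tau)$. Split each factor into the constants and their orthogonal complement. In each resulting summand, call block $i$ *spent* if it is open or if its factor is the complement.

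A query to block $i$ acts only on the $i$-th factor. Thus a quantum query adds at most one spent block, and a classical query to a spent block adds none. After a classical query to an unspent block, the factor is still constant for each possible answer. The block becomes spent only if it opens, which has conditional probability at most $2t/Q$.

Discard this last part after every classical query. The final state is then within distance $(q+1)t\sqrt{2t/Q}$ of a vector $\phi$ which has norm at most 1 and at most $q$ spent blocks. Decompose $\phi=\sum_i\phi_i$ orthogonally according to the first unspent block.

In each component of $\phi_i$, block $i$ is not open and the amplitude does not depend on $\omega_i$. The part of $\phi_i$ with a correct output therefore has norm at most $\sqrt{2/Q}\,\|\phi_i\|$. So the correct part of $\phi$ has norm at most $\sqrt{2(q+1)/Q}$. Adding the discarded distance and squaring proves the lemma. □

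## 5 Proof of Theorem 1

### 5.1 The Concept Classes

Let $\{f_\kappa\}$ be as in Fact 2. A concept is given by a uniform seed $\kappa\in\{0,1\}^n$ and an independent uniform secret $\sigma$. The secret determines an efficiently computable map $\rho_\sigma$ on $\{0,1\}^n$ and $n$ distinct *seed points* $z_1,\dots,z_n$. We set
$$c_{\sigma,\kappa}(z_j)=\kappa_j,\qquad c_{\sigma,\kappa}(x)=f_\kappa(\rho_\sigma(x))\ \text{ for all other }x.$$
We use one of two choices, each defined for all sufficiently large $n$. For smaller $n$, the class contains only the zero function.

- **One line** (for $q\le n^{1-\epsilon}$). Let $d=q+2$ and $\lambda=\lfloor n/d\rfloor$, and identify $\{0,1\}^n$ with $\mathbb F^d\times\{0,1\}^{n-d\lambda}$. The secret is a line $\mathbb Fv$, where the first nonzero coordinate of $v$ is 1. The map $\rho_\sigma$ sends $x$ to the point of its class in which that coordinate is 0. The seed points are $(\alpha_jv,0)$, for fixed distinct nonzero $\alpha_1,\dots,\alpha_n\in\mathbb F$.

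- **Many lines** (for any $q$). Let $\lambda=\lfloor n/4\rfloor$, and write $x=(z,i,x_0,x_1)$, where each of the last three parts has $\lambda$ bits. The secret is $(s_1,\dots,s_{q+1})\in\mathbb F^{q+1}$. If $z=0$ and $1\le i\le q+1$, then $\rho_\sigma(x)=(0,i,0,x_1+s_ix_0)$. Otherwise $\rho_\sigma(x)=x$. The seed points are $(0,0,\sum_is_i,j)$ for $1\le j\le n$.

In both cases $1/Q$ is negligible. We let $C_n$ consist of the concepts $c_{\sigma,\kappa}$ on which the following learner finds $\sigma$ with probability at least $9/10$. The distribution on $C_n$ is that of uniform $(\sigma,\kappa)$ subject to this condition.

### 5.2 An Algorithm Which Learns C with q+1 Quantum Queries

One quantum query to a Boolean function $F$ on $\mathbb F^d$, between two Hadamard transforms, gives a *Fourier sample*. This is a vector $y\in\mathbb F^d$ drawn with probability $\big(\mathbf E_v(-1)^{F(v)+\mathrm{Tr}\langle y,v\rangle}\big)^2$.

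**Lemma 5.** *For Boolean $F\sim\mathcal F_s$ on $\mathbb F^d$, a sequence of $d-1$ Fourier samples spans $s^\perp$ with probability $1-O(dQ^{-1/3})$.*

*Proof.* Let $N=Q^{d-1}$ and $\theta(v)=\mathbf E_x(-1)^{F(x)+F(x+v)}$. Then $\theta=1$ on $s$. For $v\notin s$, $\theta(v)$ is an average of $N/2$ independent signs, and it depends only on $v+s$. By Hoeffding's inequality, all these values are at most $N^{-1/3}$, except with probability $N\exp(-N^{1/3}/4)$.

A sample lies in a subspace $U$ with probability $\mathbf E_{v\in U^\perp}\theta(v)$. This equals 1 for $U=s^\perp$, and is at most $1/Q+N^{-1/3}$ for each proper subspace of $s^\perp$. So each sample enlarges the span of its predecessors, except with probability $O(Q^{-1/3})$. □

For one line, the learner takes $q+1=d-1$ samples on $\mathbb F^d\times\{0\}$. For many lines, it takes one sample in each block; block $i$ hides the line $\mathbb F(1,s_i)\subset\mathbb F^2$. It then finds $\sigma$ by linear algebra, reads $\kappa$ with $n$ classical queries, and outputs a circuit for $c_{\sigma,\kappa}$.

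Let $R$ be a uniformly random Boolean function. By Lemma 5, the learner finds $\sigma$ from the oracle $R\circ\rho_\sigma$ with probability $1-\mathrm{negl}(n)$. By Fact 2, the same is true for $f_\kappa\circ\rho_\sigma$. The seed points carry negligible weight in the sampling queries, so by Fact 1 it is also true for $c_{\sigma,\kappa}$.

By Markov's inequality, the definition of $C_n$ excludes only a negligible fraction of the pairs $(\sigma,\kappa)$. This proves (i), and it allows us to treat $(\sigma,\kappa)$ as uniform below.

### 5.3 No Algorithm Learns C with q Quantum Queries

The seed points are the only places where $\kappa$ is used other than as a key. Once we know that they cannot be found, we may replace $f_\kappa$ by a random function.

**Lemma 6.** *No polynomial-time algorithm with at most $q$ quantum queries distinguishes $c_{\sigma,\kappa}$ from $R\circ\rho_\sigma$ with non-negligible advantage.*

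*Proof.* Given such an algorithm $A$, let $B$ run $A$ up to a uniformly chosen query, measure that query, and output the result. Then $B$ also makes at most $q$ quantum queries.

With oracle $R\circ\rho_\sigma$, the probability that $B$ outputs a seed point is negligible. For one line, a seed point determines $\sigma$, and Theorem 3(i) applies with $\varepsilon=\mathrm{poly}(n)/Q$. For many lines, a seed point determines $\sum_is_i$. The values of $R$ outside the $q+1$ blocks are independent of those blocks, so we may fix them and apply Lemma 4.

A distinguisher for $\{f_\kappa\}$ can choose $\sigma$ itself, simulate $B$, and recognize seed points. Hence the probability remains negligible with oracle $f_\kappa\circ\rho_\sigma$. By Fact 1 and the concavity of the square root, $A$ cannot distinguish $c_{\sigma,\kappa}$ from $f_\kappa\circ\rho_\sigma$. A second use of Fact 2 replaces $f_\kappa$ by $R$. □

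For one line, $R\circ\rho_\sigma$ has distribution $\mathcal F_\sigma$. So Lemma 6 and Theorem 3(ii) prove (iii).

For (ii), note that one more classical query tests whether $h(x)=c(x)$. We may therefore replace $c$ by a uniform function (for one line) or by $R\circ\rho_\sigma$ (for many lines). In either case, for all but a negligible fraction of the points $x$, flipping the value at $x$ preserves the distribution of the oracle. By Fact 1, the flip changes the output distribution of an $L$-query algorithm by at most $2L\cdot2^{-n/2}$ on average over $x$. The probability of agreement is thus at most $1/2+\mathrm{negl}(n)$. This completes the proof of Theorem 1. □

## 6 Consequences for Cryptography

The one-line family can be efficiently sampled and evaluated. Given any polynomial $q$ in the security parameter, we may choose a polynomial input length large enough for (iii). We then obtain a pseudorandom function which is secure against $q$ superposition queries and polynomially many classical ones, but whose entire key is exposed by one further superposition query. Security against a bounded number of superposition queries therefore gives no guarantee against one more. We do not know whether (iii) can hold for Boolean functions when $q$ exceeds the input length.

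Our masks are independent of the seed. By contrast, [18] uses $g_s(x)=f_s(x)\oplus f_s(x\oplus s)$, where $f_s$ is the tree construction of [10] applied to an arbitrary pseudorandom generator. The first step of the hybrid argument for Lemma 10 of [18] draws the mask independently of the generator's seed, although in $g_s$ the two are equal. Appendix B shows that the difference matters.

**Proposition 1.** *If one-way functions exist, then there is a length-doubling pseudorandom generator for which the last bit of $g_s(0^n)$ is 0 with probability $1-\mathrm{negl}(n)$.*

The learning separation stated in [18] remains true, and our case $q=0$ proves it from classically secure one-way functions. Indeed, against a classical learner the reductions of Section 5.3 are classical. Moreover, the quantum learner fails on $F=f_\kappa\circ\rho_\sigma$ only when its sample is 0. This has probability $\mathbf E_{x,x'}(-1)^{F(x)+F(x')}$, which is the bias of a classical two-query test.

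## A Proof of Lemma 2 for a Single Mask

Here $X=\mathbb F_2^n$, and the classes of $s\ne0$ are the *$s$-pairs* $\{z,z+s\}$. The proof in Section 3 allows every occupied point to contribute the full weight $2^j$. We show that if many points did so, then many pairs of occupied points would carry large weight too. A potential argument rules this out, because the weight of an existing pair grows by a factor strictly less than 2 per quantum query.

For fixed $(w,\tau)$, the state space is a tensor product with one factor for each unpinned point. Let $N_z$ be the projection onto "$z$ is occupied", which is zero if $z$ is pinned. Let $\hat k$ be the degree operator, and let $\hat k_p$ count the occupied points of a pair $p$.

The *clean* subspace of $p$ is spanned by the state with no occupied point and, if neither point is pinned, by the vectors $|v,0\rangle+|0,v\rangle$ with $v\ne0$. Let $\Pi_p$ project onto it. For $0<\delta\le1/100$, define
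$$m_p=\Pi_p+(1-\delta)(I-\Pi_p),\qquad W_p=2^{\hat k}\prod_{p'\ne p}m_{p'},$$
where $p'$ ranges over the other pairs with the same difference as $p$. Put
$$\beta_\delta(\psi)=\sum_{s\ne0}\langle\psi,N_{x+s}W_{\{x,x+s\}}\psi\rangle,\qquad\gamma_\delta(\psi)=\sum_{p=\{z,z'\}}\langle\psi,N_zN_{z'}W_p\psi\rangle.$$
Here $x$ is read from $w$, and the second sum is over all pairs of distinct points.

Call $\psi$ *$j$-reachable* if some algorithm produces it with $j$ quantum queries and any number of classical ones. Let $b(\delta)$ and $g(\delta)$ be the suprema of $\beta_\delta(\psi)/2^j$ and $\gamma_\delta(\psi)/2^j$, over all $j\le q$ and all $j$-reachable $\psi$. Clearly $b(\delta)\le q$, and $b$ is nonincreasing in $\delta$. The following two lemmas together imply what we need.

**Lemma 7.** $g(\delta)\le4b(\delta)/\delta$.

**Lemma 8.** $b(\delta)^2\le b(\delta)+8g(\delta/8)$.

Indeed, they give $b(\delta)^2\le(257/\delta)\,b(\delta/8)$. Iterating this $r$ times, we get
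$$b(\delta)\le q^{2^{-r}}\prod_{i=0}^{r-1}\Big(\frac{257\cdot8^i}{\delta}\Big)^{2^{-i-1}}.$$
Letting $r\to\infty$ yields $b(\delta)\le8\cdot257/\delta$. So for $\delta=1/100$, both $b$ and $g$ are bounded by absolute constants.

To deduce Lemma 2, observe that $\Gamma_s$ is a tensor product over the $s$-pairs. Its factor is $I$ if the pair has a pinned point or has no occupied point. Otherwise the factor is $I+S$, where $S$ swaps the two labels. In every case the factor is $\preceq2^{\hat k_p}m_p\preceq 2^{\hat k_p}$. Hence $\Gamma_s\preceq W_p$ for each $s$-pair $p$. Since $O_s=N_{x+s}$, the first sum in Lemma 2 is at most $b\,2^j$.

Let $C_p$ be the projection onto "both points of $p$ are marked". It commutes with $\Gamma_s$ and $W_p$, and $I-G_s\preceq\sum_{s\text{-pairs}}C_p$. The second sum in Lemma 2 is therefore at most $\sum_p\langle\psi,C_pW_p\psi\rangle$. There are three kinds of pair:

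- Pairs with two occupied points contribute at most $g\,2^j$.
- Pairs with two pinned points contribute at most $t^22^j$.
- For each $i\le t$, pairs made of the $i$-th pinned point and an occupied point contribute at most $b\,2^j$. This is because an algorithm can move that pinned point into its query register without making a query.

The total is $O(t^22^j)$, as required.

**Proof of Lemma 7.** Initially $\gamma_\delta=0$, and the unitaries between queries do not change it. Consider a query $V$ at $x$, with $(w,\tau)$ fixed.

For $x\notin p$, the operator $N_zN_{z'}W_p$ is a tensor product of positive operators. The query affects only the factor $\omega=2^{\hat k_{p'}}m_{p'}$ of the pair $p'=\{x,x'\}$ containing $x$. It has no effect on this factor if $x$ is pinned, so assume that $x$ is unpinned.

After a classical query, this factor equals 1 if $x'$ is unoccupied and $2(1-\delta)$ if $x'$ is occupied. Before the query, it equals 1 on the empty state and is at least $2(1-\delta)\ge1$ on the complement of that state. So the term for $p$ does not increase. The terms with $x\in p$ vanish after the query. Thus classical queries do not increase $\gamma_\delta$.

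For a quantum query, we claim that $V^*\omega V\preceq(2-\delta/2)\,\omega$. If $x'$ is pinned, this holds because the eigenvalues of $\omega$ are 1 and $2-2\delta$. Otherwise, on states with exactly one occupied point we have $\omega=(2-\delta)I+\delta S$, and
$$S\preceq\tfrac12N_x+2N_{x'},\qquad-S\preceq2N_x+\tfrac12N_{x'}.$$
So $\omega$ lies between the following two diagonal operators:

| occupied points | none | $x$ | $x'$ | both |
|---|---|---|---|---|
| lower bound | $1$ | $2-3\delta$ | $2-3\delta/2$ | $4-4\delta$ |
| upper bound | $1$ | $2-\delta/2$ | $2+\delta$ | $4-4\delta$ |

The query permutes basis vectors and preserves the label of $x'$. Within the first two columns, the largest ratio of an upper bound to a lower bound is $2-\delta/2$. Within the last two it is $(4-4\delta)/(2-3\delta/2)\le2-\delta/2$. This proves the claim.

After the query, the terms with $x\in p$ sum to at most $\beta_\delta(V\psi)$. For $j$-reachable $\psi$ with $j<q$, we thus have
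$$\frac{\gamma_\delta(V\psi)}{2^{j+1}}\le\Big(1-\frac\delta4\Big)\frac{\gamma_\delta(\psi)}{2^j}+b(\delta).$$
The lemma follows by induction. □

**Proof of Lemma 8.** Let $\psi$ be $j$-reachable and put $\phi=2^{(\hat k-j)/2}\psi$, so that $\|\phi\|\le1$. Let $A_s=N_{x+s}\prod m_p$, with the product taken over the $s$-pairs not containing $x$. Then $0\preceq A_s\preceq I$ and $\beta_\delta(\psi)/2^j=\langle\phi,\sum_sA_s\phi\rangle$. By Cauchy–Schwarz,
$$\Big(\frac{\beta_\delta(\psi)}{2^j}\Big)^2\le\frac{\beta_\delta(\psi)}{2^j}+\sum_{s\ne s'}|\langle\phi,A_sA_{s'}\phi\rangle|.\tag{2}$$
Fix $(w,\tau)$ and $s\ne s'$, and let $H=\{0,s,s',s+s'\}$. The operator $A_sA_{s'}$ is a tensor product over the cosets of $H$. We bound each factor.

*The coset of $x$.* Write $z_1,z_2,z_3$ for $x+s,\ x+s',\ x+s+s'$. The factor is $m_{\{z_2,z_3\}}N_{z_1}N_{z_2}m_{\{z_1,z_3\}}$. It has norm at most 1, and it preserves the number of occupied points among the three. It is therefore unchanged by multiplication on either side by $E_H$, the projection onto "at least two of $z_1,z_2,z_3$ are occupied".

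*Any other coset $c$.* The factor is $\mu\mu'$, where $\mu$ is the product of the $m_p$ over the two $s$-pairs in $c$, and $\mu'$ is the same product for $s'$. Let $\Pi$ and $\Pi'$ be the corresponding products of the $\Pi_p$.

Let $\Pi_0$ project onto the span of the empty state and, if $c$ has no pinned point, the states with a single nonzero label in uniform superposition over the four points. These states are clean for all three ways of splitting $c$ into pairs. We claim that
$$\|(\Pi-\Pi_0)(\Pi'-\Pi_0)\|\le1/\sqrt2.\tag{3}$$
All three projections preserve the number of occupied points, so we may check cases. If no point is occupied, or if one is occupied and none is pinned, then $\Pi\Pi'=\Pi_0$ and the product in (3) vanishes. In the remaining cases $\Pi_0=0$, and a nonzero vector in the range of $\Pi$ has one of two forms:

- It has one occupied point, spread symmetrically over an $s$-pair, while the other $s$-pair contains a pinned point.
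- It has one occupied point in each $s$-pair, and it is symmetric within each pair.

In both cases, at least half of its squared norm lies on basis vectors in which some $s'$-pair has two marked points, at least one of them occupied. The projection $\Pi'$ annihilates these basis vectors. This proves (3).

On the range of $\Pi_0$ we have $\mu=\mu'=I$. On its complement, (3) gives $\Pi+\Pi'\preceq(1+1/\sqrt2)I$. Put $\Delta=I-\mu$ and $\Delta'=I-\mu'$. Then $\delta(I-\Pi)\preceq\Delta\preceq2\delta I$, and likewise for $\Delta'$. So on the complement,
$$\|\mu\mu'\|\le\|I-\Delta-\Delta'\|+\|\Delta\Delta'\|\le1-(1-1/\sqrt2)\delta+4\delta^2\le1-\delta/4.$$
Hence $\mu\mu'=\Lambda_c^{1/2}M_c\Lambda_c^{1/2}$, where $\|M_c\|\le1$ and $\Lambda_c=\Pi_0+(1-\delta/4)(I-\Pi_0)$.

Combining the cosets, we obtain
$$|\langle\phi,A_sA_{s'}\phi\rangle|\le\Big\langle\phi,\ E_H\prod_c\Lambda_c\,\phi\Big\rangle.$$
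Now $E_H\preceq\sum N_zN_{z'}$, summed over the three pairs $p=\{z,z'\}\subset\{z_1,z_2,z_3\}$. Fix one such $p$, and from here on use the parameter $\delta/8$ in the operators $m$.

Since $(1-\delta/8)^2\ge1-\delta/4$, each $\Lambda_c$ is at most the product of the $m_{p'}$ over the two pairs $p'\subset c$ parallel to $p$. The remaining pair parallel to $p$ is the one containing $x$, and for it we have $I\preceq\frac43m_{p'}$. So the term for $p$ is at most $\frac43\cdot2^{-j}$ times the corresponding term of $\gamma_{\delta/8}(\psi)$.

Given $x$, the pair $p$ determines $H$, and each $H$ arises from six ordered pairs $(s,s')$. The last sum in (2) is therefore at most $8\gamma_{\delta/8}(\psi)/2^j$. Taking suprema proves the lemma. □

## B Proof of Proposition 1

For a generator $G=(G_0,G_1)$, the tree construction is $f_s(x)=G_{x_n}(\cdots G_{x_1}(s)\cdots)$. Goldreich [9] showed that, for a suitable $G$, a path chosen with knowledge of the seed can reach a rare set of labels. We arrange that the path $x=s$ does so by itself.

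Write a seed as $(p,k,e)$, where $p$ has $m=\lfloor n/2\rfloor$ bits and $e$ is the last bit. Call the seed *light* if $p$ has fewer than $3m/8$ ones. For light seeds let $G_b(p,k,e)=(p,k,b)$.

For other seeds, use an ordinary pseudorandom generator to stretch $k$ into two strings $k^0,k^1$ of length $|k|$, a string $p'$ of length $m-1$, and three bits $r,r',e'$. Let $G_b(p,k,e)=(p^b,k^b,e^b)$, where
$$p^{\,p_1}=p_2\cdots p_m\,(r\wedge r'),\qquad p^{\,1-p_1}=p'\,(r\vee r'),\qquad e^0=e,\qquad e^1=e'.$$

Light seeds are exponentially rare. If the second rule were always used and the stretched bits were uniform, then the output would be uniform. This is because the bits $r\wedge r'$ and $r\vee r'$, put in the random order given by $p_1$, form a uniform pair, and all other output bits are uniform and independent of $(p_1,r,r')$. So $G$ is a pseudorandom generator.

Each label on the path $0^n$ is pseudorandom. With probability $1-\mathrm{negl}(n)$ none of them is light, and then the last bit of $f_s(0^n)$ is $s_n$.

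Now follow the path $s$, first with the rule for light seeds switched off. In each of the first $m$ steps, the branch taken equals the current first bit of $p$. After these steps, $p$ consists of $m$ bits of the form $r\wedge r'$. The branches are independent of the initial $k$, so the usual hybrid argument shows that these bits are indistinguishable from independent bits of mean $1/4$. The label after $m$ steps is thus light with probability $1-\mathrm{negl}(n)$.

With the rule switched on, the path therefore reaches a light label within $m$ steps, with at least the same probability. All later labels are then light, and the last step writes $s_n$ into the last position. So the last bits of $f_s(0^n)$ and $f_s(s)$ agree with probability $1-\mathrm{negl}(n)$, and in that case the last bit of $g_s(0^n)$ is 0. □
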